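# CHARACTERIZATIONS OF SUBMODULAR TOUR LENGTHS: ONE DISTANCE FUNCTION AND ONE WAREHOUSE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fix a central warehouse, $n$ customers, and distances satisfying the triangle inequality. Let $T(S)$ be the length of a shortest tour through the warehouse and the customers in $S$. We prove that $T$ is submodular if and only if it fits the family model. For symmetric distances this happens exactly when the distances are Kalmanson, so it can be tested in $O(n^2)$ time. For asymmetric distances we give an $O(n^3)$ test when no two-customer tour has the same length in both directions, and we show that without this restriction the problem is coNP-hard. We also extend the Herer–Penn characterization of naturally submodular graphs to graphs in which only some vertices are customers.

We ask for which instances of the traveling salesman problem the optimal tour length is a submodular function of the set of customers served. Herer and Penn [HP95] call a graph *naturally submodular* if this holds for all nonnegative edge weights and all positions of the central warehouse. Their main theorem identifies these graphs as the 1-sums of outerplanar graphs and copies of $K_4$. It also identifies them as the graphs whose tour lengths always fit the family model. They observe that other graphs can have submodular tour lengths for particular weights.

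Later characterizations treat digraphs [GGZ00], a single position of the warehouse [GH04], and several depots [P19], but they still quantify over all weights. For an individual instance, the strongest result we know is a sufficient condition of Okamoto [O04]: the tour lengths of a Kalmanson matrix [K75] are submodular. The analogous question about individual instances of the spanning tree problem was settled by Koh and Sanità [KS20].

In this paper we remove both quantifiers from the theorem of Herer and Penn, and we drop the assumption of symmetry. Theorem 1 characterizes submodularity for one distance function and one warehouse. In the symmetric case it gives the converse of Okamoto's theorem. Theorem 2 combines it with a structure theorem of Naves and Shepherd [NS22] to treat graphs with an arbitrary set of customers. Theorems 3 and 4 concern recognition. It takes polynomial time for symmetric distances and for asymmetric distances without ties, and it is coNP-hard in general.

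Let $X=N\cup\{r\}$, where $N$ is a set of $n$ customers and $r\notin N$ is the warehouse. A *distance* is a function $d:X\times X\to\mathbb R_{\ge0}$ that vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric. The *length* of an ordering $s_1,\dots,s_k$ of $S\subseteq N$ is
$$d(r,s_1)+d(s_1,s_2)+\dots+d(s_k,r).$$
We write $T(S)$ for the least such length, with $T(\emptyset)=0$. By the triangle inequality, $T$ is monotone. If $d$ is the shortest path distance of a weighted graph or digraph, then $T(S)$ is the length of an optimal Steiner tour through $S$ and $r$.

We write $S+v$ and $S-v$ for adding and removing one element. The function $T$ is *submodular* if $T(S+v)-T(S)\le T(B+v)-T(B)$ whenever $B\subseteq S\subseteq N-v$. It *fits the family model* if there are numbers $F(A)\ge0$, $A\subseteq N$, such that
$$T(S)=\sum\{F(A):A\cap S\ne\emptyset\}\qquad\text{for all }S\subseteq N.$$

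A symmetric function $\delta$ on $X\times X$ is *Kalmanson* if it is a distance and $X$ has a cyclic ordering such that
$$\delta(a,c)+\delta(b,e)\ \ge\ \max\{\delta(a,b)+\delta(c,e),\ \delta(a,e)+\delta(b,c)\}\tag{1}$$
for all distinct $a,b,c,e$ occurring in this cyclic order.

The *symmetrization* of $d$ is the symmetric function $\bar d$ with zero diagonal given by
$$\bar d(r,x)=\tfrac12T(\{x\}),\qquad \bar d(x,y)=T(\{x,y\})-\tfrac12T(\{x\})-\tfrac12T(\{y\})$$
for distinct $x,y\in N$. Let $\bar T(S)$ be the least $\bar d$-length of an ordering of $S$. If $d$ is symmetric, then $\bar d=d$ and $\bar T=T$. We call $d$ *tie-free* if the two orderings of each pair of customers have different lengths.

## 1. CHARACTERIZATION OF SUBMODULAR TOUR LENGTHS

**Theorem 1.** *Fix a distance $d$ and a warehouse $r$. The following conditions are equivalent.*

**submodularity:** *$T$ is submodular.*

**order:** *$\bar d$ is Kalmanson and $T=\bar T$.*

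**family:** *$T$ fits the family model.*

*In particular, for symmetric $d$, the function $T$ is submodular if and only if $d$ is Kalmanson. For tie-free $d$, the three conditions are also equivalent to the following one.*

**triple:** *$\bar d$ is Kalmanson and $T(S)=\bar T(S)$ for all $S$ with $|S|=3$.*

Thus a symmetric instance that is submodular for one position of the warehouse in $X$ is submodular for all of them. We refer to the conditions by their labels and divide the proof into six lemmas.

Define the *saving* $g(x,y)=d(x,r)+d(r,y)-d(x,y)$, as in [CW64], and put
$$h(x,y)=\max\{g(x,y),g(y,x)\}=T(\{x\})+T(\{y\})-T(\{x,y\}).$$
The $d$-length and the $\bar d$-length of an ordering $s_1,\dots,s_k$ are, respectively,
$$\sum_{i=1}^kT(\{s_i\})-\sum_{i=1}^{k-1}g(s_i,s_{i+1})\qquad\text{and}\qquad\sum_{i=1}^kT(\{s_i\})-\sum_{i=1}^{k-1}h(s_i,s_{i+1}).\tag{2}$$
In particular, $T\ge\bar T$.

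**Lemma 1.** *The submodularity condition implies $T=\bar T$.*

*Proof.* Let $s_1,\dots,s_k$ be a $\bar d$-optimal ordering of a nonempty set $S$. For $1\le i<k$, submodularity gives
$$T(\{s_1,\dots,s_{i+1}\})-T(\{s_1,\dots,s_i\})\le T(\{s_i,s_{i+1}\})-T(\{s_i\})=T(\{s_{i+1}\})-h(s_i,s_{i+1}).$$
Summing and using (2), we get $T(S)\le\bar T(S)$. $\square$

**Lemma 2.** *The submodularity condition implies that every subsequence of a $\bar d$-optimal ordering is $\bar d$-optimal for the set it contains.*

*Proof.* It suffices to delete one customer $v$ from a $\bar d$-optimal ordering $\pi$ of a set $S$. Let $p$ and $q$ precede and follow $v$ on the tour; either or both may be $r$. Put
$$\Delta=\bar d(p,v)+\bar d(v,q)-\bar d(p,q),\qquad B=\{p,q\}\setminus\{r\}.$$
Since $|B|\le2$ and $\bar d$ is symmetric, every ordering of $B$ is $\bar d$-optimal. Inserting $v$ between $p$ and $q$ therefore shows that $\bar T(B+v)-\bar T(B)\le\Delta$.

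By Lemma 1, $\bar T$ is submodular, so $\bar T(S)-\bar T(S-v)\le\Delta$. Deleting $v$ from $\pi$ leaves an ordering of $\bar d$-length $\bar T(S)-\Delta\le\bar T(S-v)$, which is therefore optimal. $\square$

Deineko, Rudolf and Woeginger [DRW98] proved that a symmetric matrix can be ordered so as to satisfy (1) exactly when one tour induces optimal tours on all subsets of $X$. Lemma 2 only concerns subsets containing $r$, and this is strictly weaker. For example, take four customers with $d(r,x_i)=2$, with $d(x_1,x_4)=4$, and with all other distances equal to $3$. Every subsequence of $x_1,x_2,x_3,x_4$ is optimal, yet
$$T(N)+T(\{x_1,x_4\})=21>20=T(N-x_2)+T(N-x_3).$$
So we shall use submodularity a second time, at the step where [HP95] moves the warehouse.

**Definition.** Given an ordering $x_1,\dots,x_n$ of $N$, put $x_0=x_{n+1}=r$ and $d_{i,j}=\bar d(x_i,x_j)$. Let $L(S)$ be the $\bar d$-length of the induced ordering of $S$. For $1\le j\le k\le n$, let $A_{jk}=\{x_j,\dots,x_k\}$ and
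$$F(A_{jk})=d_{j-1,k}+d_{j,k+1}-d_{j,k}-d_{j-1,k+1}.$$
Set $F(A)=0$ for all other sets $A$. We call these numbers the *family costs* of the ordering.

These costs come from Herer and Roundy [HR97] and are also used in [HP95]. The next lemma is essentially the known decomposition of a Kalmanson matrix into circular splits [CFT96], [CF98]. We include a proof for completeness.

**Lemma 3.** *Suppose that the family costs of some ordering of $N$ are nonnegative. Then $\bar d$ is Kalmanson, and*
$$\bar T(S)=L(S)=\sum\{F(A):A\cap S\neq\emptyset\}.$$
*Moreover, an ordering of $S$ is $\bar d$-optimal if and only if $A\cap S$ is consecutive in it whenever $F(A)>0$.*

*Proof.* For $0\le a<b\le n+1$, telescoping first in $k$ and then in $j$ gives
$$\sum_{a<j\le k<b}F(A_{jk})=\sum_{j=a+1}^{b-1}\bigl(d_{j-1,j}-d_{j-1,b}+d_{j,b}\bigr)=\sum_{j=a+1}^{b}d_{j-1,j}-d_{a,b}.$$
Sum this over the pairs $x_a,x_b$ of successive stops on the induced tour of $S$. We find that the sets disjoint from $S$ have total cost $L(N)-L(S)$. Taking $S=\emptyset$ shows that all sets together have cost $L(N)$. Hence the sets meeting $S$ have total cost $L(S)$.

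Applying this to sets of size one and two, we obtain
$$\bar d(x,y)=\tfrac12\sum\{F(A):A\text{ contains exactly one of }x,y\}\tag{3}$$
for distinct $x,y\in X$. Each $A_{jk}$ is an arc of the cyclic ordering $r,x_1,\dots,x_n$, so its contribution to (3) satisfies the triangle inequality and (1). Thus $\bar d$ is Kalmanson.

By (3), an arbitrary ordering of $S$ has $\bar d$-length $\sum_AF(A)m_A$, where $m_A$ is its number of maximal runs of elements of $A$. If $A$ meets $S$, then $m_A\ge1$, with equality exactly when $A\cap S$ is consecutive. The remaining assertions follow. $\square$

**Lemma 4.** *The submodularity condition implies the order condition.*

*Proof.* Take a $\bar d$-optimal ordering of $N$. Lemmas 1 and 2 give $T=\bar T=L$. Fix $j\le k$ and put $B=\{x_{j-1},x_{k+1}\}\setminus\{r\}$. If $j<k$, then by submodularity
$$F(A_{jk})=L(B+x_j)+L(B+x_k)-L(B+x_j+x_k)-L(B)\ge0.$$
If $j=k$, then $F(A_{jj})=L(B+x_j)-L(B)\ge0$ by monotonicity. Now apply Lemma 3. $\square$

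**Lemma 5.** *If $\bar d$ is Kalmanson with cyclic ordering $r,x_1,\dots,x_n$, then the family costs of $x_1,\dots,x_n$ are nonnegative. Hence the order condition implies the family condition.*

*Proof.* If $j=k$ or $(j,k)=(1,n)$, then $F(A_{jk})\ge0$ by the triangle inequality. Otherwise $x_{j-1},x_j,x_k,x_{k+1}$ are distinct and in cyclic order, and $F(A_{jk})\ge0$ by (1). The second assertion follows from Lemma 3. $\square$

In the asymmetric case there need not be one ordering that is optimal for all sets. Take a tournament on $N$, and write $x\to y$ for its arcs. Give distance $1$ to its arcs, $2$ to their reverses, and $1$ to all trips to and from $r$. Every tournament has a Hamiltonian path by Rédei's theorem [R34]. So $T(S)=|S|+1$ for nonempty $S$, and $T$ is submodular. However, no ordering is optimal for all three pairs in a directed triangle. To handle tie-free distances we prove the following extension of Rédei's theorem.

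**Lemma 6.** *Let $\mathcal A$ be a family of intervals of a finite linearly ordered set $W$. Suppose that a tournament on $W$ satisfies the following condition for every $A\in\mathcal A$:*
$$\text{if }x,y\in A,\ z\notin A,\ x\to y\text{ and }x\to z,\text{ then }y\to z.\tag{4}$$
*Then it has a Hamiltonian path in which every member of $\mathcal A$ is consecutive. Such a path can be found in polynomial time.*

*Proof.* Condition (4) says that no transitive triple has its source and sink in $A$ and its middle vertex outside $A$. It is therefore preserved when all arcs are reversed. We use induction on $|W|$. We may assume that $|W|\ge2$ and that $\emptyset,W\notin\mathcal A$.

Suppose first that the hypergraph $(W,\mathcal A)$ is disconnected. By induction, its $i$th component has a suitable path $P_i$, say from $s_i$ to $t_i$. Any two successive vertices of $P_i$ lie in a common member of $\mathcal A$, because the component is connected and its members are consecutive on $P_i$. Repeated use of (4) now shows that $s_i\to s_j$ implies $t_i\to s_j$. Take a Hamiltonian path of the tournament induced on the vertices $s_i$, and concatenate the paths $P_i$ in that order.

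Now suppose that $(W,\mathcal A)$ is connected. Two sets *overlap* if they meet and neither contains the other. We use overlap components, as in [FG65]. There are at least two maximal members of $\mathcal A$. They cover $W$, and when they are listed from left to right each overlaps the next. So they lie in one component $\mathcal C$ of the overlap graph. Cut $W$ at the ends of the members of $\mathcal C$, and call the resulting intervals *columns*.

Every $A\in\mathcal A\setminus\mathcal C$ lies in a single column. Indeed, if $A$ contained a member of $\mathcal C$, it would contain every member overlapping that one, and hence all of $W$. So each member of $\mathcal C$ either contains $A$ or is disjoint from it.

For disjoint sets $U$ and $U'$, write $U\to U'$ if all arcs between them go from $U$ to $U'$.

**Claim 6.1.** After possibly reversing the order of $W$, we have $A\setminus B\to A\cap B\to B\setminus A$ whenever $A,B\in\mathcal C$ overlap and $A$ is the left one.

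*Proof.* Let $x\in A\setminus B$, $y\in A\cap B$ and $z\in B\setminus A$. If $y\to x$ and $y\to z$, then (4) for $A$ gives $x\to z$, while (4) for $B$ gives $z\to x$. So $y$ is not the source of this triple, and by symmetry it is not the sink. Thus each $y\in A\cap B$ is either *forward*, meaning $A\setminus B\to\{y\}\to B\setminus A$, or *backward*, meaning the reverse.

Suppose that $y$ is forward and $y'$ is backward. If $y\to y'$, then (4) for $A$ gives $y'\to z$. If $y'\to y$, then (4) for $B$ gives $y\to x$. Both conclusions are false, so all elements of $A\cap B$ have the same type.

This type is forward exactly when there is an arc from the leftmost element of $A$ to the rightmost element of $A$. The same holds for $B$. Since $\mathcal C$ is connected by overlaps, the type is the same for all overlapping pairs. $\square$

**Claim 6.2.** If a column $K$ is immediately to the left of a column $K'$, then $K\to K'$.

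*Proof.* Add the members of $\mathcal C$ one at a time, so that each new member overlaps an earlier one. We prove the claim for the columns into which the members added so far cut their union $U$. For one member there is nothing to prove. Note that two adjacent columns always lie in a common member added so far.

Add a set $B$ that overlaps an earlier set $B'$. Old columns are only refined, so it suffices to examine the new boundaries. Reversing both the order and the arcs preserves (4) and Claim 6.1. We therefore need only treat the following two cases.

(i) *$B$ extends beyond the right end of $U$.* Let $K$ be the last old column and let $z\in B\setminus U$. We must show that $B\cap K\to\{z\}$. Claim 6.1 gives $B\cap B'\to\{z\}$. If $B'$ meets $K$, then $K\subseteq B'$ and we are done. Otherwise some element of an earlier column has an arc to $z$. By the induction hypothesis and (4), so does every element of the next column, and so on up to $K$.

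(ii) *The right end of $B$ splits an old column $K$.* We must show that $B\cap K\to K\setminus B$. If $K$ is the first old column, then $B\cap U\subseteq K$. Hence $K\subseteq B'$, and Claim 6.1 applies. Otherwise $B$ contains an element $x$ of the preceding column, since a subset of $K$ cannot overlap $B'$. By induction $\{x\}\to K$, and (4) for $B$ gives the assertion. $\square$

Apply the induction hypothesis of the lemma inside each column, and concatenate the resulting paths from left to right. By Claim 6.2 the result is a directed path. Every member of $\mathcal A$ is either inside one column or a union of consecutive columns, so it is consecutive on this path. Each recursive step takes polynomial time and partitions $W$, so the whole construction is polynomial. $\square$

*Proof of Theorem 1.* By Lemmas 4 and 5, submodularity implies order, and order implies family. For each $A$, the indicator of $A\cap S\ne\emptyset$ is a submodular function of $S$. So family implies submodularity. Clearly order implies triple.

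Finally, let $d$ be tie-free and assume the triple condition. Define a tournament on $N$ by $x\to y$ if $g(x,y)>g(y,x)$. Take the family costs of Lemma 5, and let $\mathcal A=\{A:F(A)>0\}$. By (2) and Lemma 3, $T(S)=\bar T(S)$ if and only if the tournament on $S$ has a Hamiltonian path in which every $A\cap S$, $A\in\mathcal A$, is consecutive.

A transitive triple has only one Hamiltonian path, so the triple condition gives (4). Lemma 6, applied to $S$ and the sets $A\cap S$, now gives $T(S)=\bar T(S)$ for every $S$. $\square$

## 2. CHARACTERIZATION OF NATURALLY SUBMODULAR GRAPHS WITH TERMINALS

Let $G=(V,E)$ be a simple connected graph and let $X\subseteq V$ be a nonempty set of *terminals*. The warehouse and the customers are the terminals, but tours may use all of $G$.

A *terminal $K_{2,3}$* is a $K_{2,3}$ minor in which every branch set contains a terminal. For a block $B$ and a vertex $v$, let $p_B(v)$ be the vertex at which paths from $v$ first reach $B$. Put $X_B=p_B(X)$.

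A *$Y$-web* is built from a plane graph that has all vertices of $Y$ on its outer face and whose inner faces are triangles. To each inner face one may attach an arbitrary graph on new vertices, joined to the rest only through the three vertices of that face. We use the following theorem of Naves and Shepherd [NS22]:

*A 2-connected graph with terminal set $Y$, $|Y|\ge5$, and no terminal $K_{2,3}$ is a subgraph of a $Y$-web.*

**Theorem 2.** *The following conditions on $(G,X)$ are equivalent.*

**submodularity:** *For some warehouse $r\in X$, the function $T$ is submodular for all nonnegative edge weights.*

**minor:** *$G$ has no terminal $K_{2,3}$.*

**decomposition:** *Each block $B$ has $|X_B|\le4$ or is a subgraph of an $X_B$-web.*

**family:** *$T$ fits the family model for all $r\in X$ and all nonnegative edge weights.*

The case $X=V$ is the setting of [HP95]. For general $X$, the class contains nonplanar graphs and graphs of arbitrarily large treewidth.

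*Proof.* Suppose that $G$ has a terminal $K_{2,3}$. Give weight $0$ to edges inside branch sets, weight $1$ to six edges representing the edges of $K_{2,3}$, and weight $2$ to all other edges. Choosing one terminal in each branch set gives points $s,t,y_1,y_2,y_3$ with $d(s,y_i)=d(t,y_i)=1$ and $d(s,t)=d(y_i,y_j)=2$ for $i\ne j$. In a cyclic ordering satisfying (1), the points $s,t$ would have to separate every two of $y_1,y_2,y_3$, which is impossible. By Theorem 1, $T$ is not submodular for any warehouse. So submodularity implies minor.

For a block $B$, the sets $p_B^{-1}(v)$, $v\in V(B)$, are disjoint and connected. Hence a terminal $K_{2,3}$ of $(B,X_B)$ extends to one of $(G,X)$. By the theorem of Naves and Shepherd, minor implies decomposition.

Assume the decomposition condition, and fix $r$ and the weights. We first show that the distance on each $X_B$ is Kalmanson. For fewer than four points this is trivial. For four points, make the pairing with the largest sum the pair of diagonals.

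In a web, order $X_B$ around the outer face, and let $a,b,c,e$ occur in this order. Every $a$–$c$ path meets every $b$–$e$ path. Otherwise, replacing each passage through an attached graph by an edge of its triangle would give two such disjoint paths in the plane graph. Let $v$ be a common vertex of a shortest $a$–$c$ path and a shortest $b$–$e$ path in $B$. Then
$$d(a,c)+d(b,e)=d(a,v)+d(b,v)+d(c,v)+d(e,v),$$
and (1) follows.

By Theorem 1, the tour length function $T_B$ of $X_B$ with warehouse $p_B(r)$ fits the family model, say with costs $F_B$. Shortest closed walks decompose at cut vertices. If there are required vertices on both sides of a cut vertex, the walk splits into one closed walk through the cut vertex on each side, and any two such walks can be joined. If one side contains all required vertices, the other side is not needed. Induction on the number of blocks therefore gives
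$$T(S)=\sum_BT_B\bigl(p_B(S)\setminus\{p_B(r)\}\bigr)=\sum_B\sum\{F_B(A):p_B^{-1}(A)\cap S\ne\emptyset\}.$$
This is the family condition, which in turn implies submodularity. $\square$

## 3. RECOGNITION OF SUBMODULAR TOUR LENGTHS

**Theorem 3.** *Let a distance $d$ be given as a matrix.*

(a) *Submodularity of $T$ can be decided in $O(n^2)$ time if $d$ is symmetric, and in $O(n^3)$ time if $d$ is tie-free.*

(b) *If $T$ is submodular, then after $O(n^2)$ preprocessing any value $T(S)$ can be computed in $O(n)$ time. An optimal tour for $S$ can then be found in $O(n)$ time if $d$ is symmetric, and in polynomial time if $d$ is tie-free.*

*Proof.* Christopher, Farach and Trick [CFT96] give an $O(n^2)$ algorithm that decides whether a symmetric distance is Kalmanson and, if so, finds a cyclic ordering satisfying (1); see also [DRW98]. By Theorem 1 this settles (a) for symmetric $d$. For tie-free $d$, compute $\bar d$ and check its triangle inequalities. Then run the same algorithm on $\bar d$ and compare $T$ with $\bar T$ on all triples.

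For (b), compute $\bar d$ and a cyclic ordering satisfying (1). Lemmas 3, 4 and 5 give $T(S)=L(S)$. If $d$ is symmetric, the induced ordering of $S$ is optimal. If $d$ is tie-free, use Lemma 6 as in the proof of Theorem 1. $\square$

For asymmetric distances with ties, Theorem 3 gives no test for submodularity. The next theorem shows that there is no polynomial one unless P = NP.

**Theorem 4.** *Deciding whether $T$ is submodular is coNP-hard. This holds even for integer distances of size $O(n)$ with $|d(x,y)-d(y,x)|\le1$ for all $x,y$.*

**Definition.** A *system* $(N,\mathcal A,\Phi)$ consists of a finite set $N$, a laminar family $\mathcal A$ of nonempty subsets of $N$, and a set $\Phi$ of *forbidden* ordered pairs of distinct elements. We require that $\Phi$ never contain both a pair and its reverse. An ordering of $S\subseteq N$ is *good* if every $A\cap S$, $A\in\mathcal A$, is consecutive and no two successive elements form a forbidden pair.

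**Lemma 7.** *From a system one can construct in polynomial time a distance as in Theorem 4 such that $T$ is submodular if and only if every subset of $N$ has a good ordering.*

*Proof.* We may assume that $N\in\mathcal A$. Let $M=|\mathcal A|$, so $M\le2n$ by laminarity. Let $c(x,y)$ be the number of members of $\mathcal A$ containing both $x$ and $y$. For distinct customers put
$$d(r,x)=d(x,r)=M,\qquad d(x,y)=\begin{cases}2M-c(x,y)+1&\text{if }(x,y)\in\Phi,\\ 2M-c(x,y)&\text{otherwise.}\end{cases}$$
All these values lie in $[M,2M]$, so the triangle inequality holds. Since no pair is forbidden in both directions, $\bar d(x,y)=2M-c(x,y)$.

The $\bar d$-length of an ordering of $S$ is thus
$$2M|S|-\sum_{A\in\mathcal A}|A\cap S|+\sum_{A\in\mathcal A}m_A,$$
where $m_A$ is the number of maximal runs of elements of $A$. By laminarity, all the sets $A\cap S$ can be made consecutive at once. Hence $\bar T(S)$ is an additive function plus the number of members of $\mathcal A$ meeting $S$, and so $\bar T$ is submodular. Also, $T(S)=\bar T(S)$ exactly when $S$ has a good ordering. The result follows from Lemma 1. $\square$

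**Definition.** A *gadget* is a system in which every subset has a good ordering, together with two disjoint sets $P,Q\subseteq N$. A good ordering of a nonempty set *escapes* if its first element is not in $P$ or its last element is not in $Q$. A nonempty set is *confined* if none of its good orderings escapes. The gadget is *tight* if $N$ is its one and only confined set, and each element of $P$ begins some good ordering of $N$.

**Lemma 8.** *For each $k\ge1$, a tight gadget with $|P|=k$ and $7k-5$ elements can be constructed in time polynomial in $k$.*

*Proof.* We need an auxiliary gadget on $Z=\{1,\dots,6\}$. Its sets are $\{1,2\}$, $\{1,2,3\}$, $\{4,5\}$ and $\{4,5,6\}$. Writing pairs and orderings as words, its forbidden pairs are
$$13,\ 32,\quad 46,\ 65,\quad 24,\ 26,\ 34,\quad 53,\ 61,\ 63.$$
Its distinguished sets are $P_Z=\{1,6\}$ and $Q_Z=\{3,5\}$.

**Claim 8.1.** The good orderings of $Z$ are $123645$ and $645123$. Every nonempty proper subset of $Z$ has an escaping ordering.

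*Proof.* The good orderings of $\{1,2,3\}$ are $123$ and $312$. Those of $\{4,5,6\}$ are $456$ and $645$. The last six forbidden pairs exclude six of the eight concatenations, leaving the two stated.

The table gives an escaping ordering for every other nonempty subset. Rows specify its intersection with $\{1,2,3\}$, and columns its intersection with $\{4,5,6\}$.

| | ∅ | 4 | 5 | 6 | 4,5 | 4,6 | 5,6 | 4,5,6 |
|---|---|---|---|---|---|---|---|---|
| **∅** | | 4 | 5 | 6 | 45 | 64 | 56 | 456 |
| **1** | 1 | 41 | 51 | 16 | 451 | 641 | 156 | 1456 |
| **2** | 2 | 42 | 52 | 62 | 452 | 642 | 562 | 4562 |
| **3** | 3 | 43 | 35 | 36 | 354 | 364 | 356 | 3645 |
| **1,2** | 21 | 214 | 215 | 216 | 2145 | 2164 | 2156 | 21456 |
| **1,3** | 31 | 314 | 315 | 316 | 3145 | 3164 | 3156 | 31456 |
| **2,3** | 23 | 423 | 235 | 236 | 2354 | 2364 | 2356 | 23645 |
| **1,2,3** | 312 | 4123 | 5123 | 1236 | 45123 | 12364 | 12356 | |

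This proves the claim. $\square$

For $k=1$, take $N=\{s,t\}$, $\mathcal A=\emptyset$, $\Phi=\{(t,s)\}$, $P=\{s\}$ and $Q=\{t\}$.

Now suppose we have a tight gadget on a set $C$, with distinguished sets $P$ and $Q$. Add a new element $p$ and a disjoint copy of the system on $Z$. Add $C$, $C+p$ and $Z$ to the laminar family. In addition to the old pairs, forbid
$$(y,1),\ (y,6)\ \text{ for }y\in Q;\qquad (3,x)\ \text{ for }x\in P;\qquad (p,6),\ (5,p),\ (3,p).$$
New pairs enter $Z$ only at $1$ or $6$ and leave it only at $3$ or $5$, so no pair is forbidden in both directions. Put $P'=P\cup\{1\}$ and $Q'=\{5,p\}$.

Every good ordering $\sigma$ of $C$ begins in $P$ and ends in $Q$. A good ordering of the whole new set must concatenate $\sigma p$ or $p\sigma$, in either order, with $123645$ or $645123$. The new forbidden pairs leave exactly the forms
$$\sigma\,p\,123645\qquad\text{and}\qquad123645\,\sigma\,p.$$
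So the whole set is confined, and each element of $P'$ begins one of its good orderings.

It remains to find an escaping ordering for each nonempty proper subset $S$. Put $U=S\cap C$ and $R=S\cap Z$. Let $\sigma$ be a good ordering of $U$, possibly empty.

*Case 1: $R=\emptyset$.* If $p\in S$, then $p\sigma$ escapes. Otherwise $\sigma$ ends in $C$ and escapes.

*Case 2: $S=R$.* Use the table if $R\ne Z$, and use $645123$ if $R=Z$.

*Case 3: $p\notin S$, and $U$ and $R$ are nonempty.* If $R$ has a good ordering $\rho$ that does not end in $3$, then $\rho\sigma$ is good and ends in $C$. Otherwise $R\ne Z$, and the ordering $\rho$ in the table ends in $3$, so it begins outside $\{1,6\}$. Then $\sigma\rho$ is good and ends in $3$. Either way we have an escaping ordering.

*Case 4: $p\in S$ and $\emptyset\ne R\ne Z$.* Let $\rho$ be the ordering of $R$ in the table. If $\rho$ begins outside $\{1,6\}$, then $p\sigma\rho$ is good and escapes. Otherwise $\rho$ ends outside $\{3,5\}$, so $\rho p\sigma$ is good. It escapes unless $U=\emptyset$ and $\rho$ begins with $1$. In that event $p\rho$ is good and escapes.

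*Case 5: $p\in S$ and $R=Z$.* Here $U\ne C$. Put $\rho=123645$. If $U=\emptyset$, use $p\rho$. Otherwise choose $\sigma$ to escape in the old gadget. If it begins outside $P$, use $\sigma p\rho$. If it ends outside $Q$, use $p\sigma\rho$.

The new gadget is therefore tight, and it has seven more elements than the old one. $\square$

*Proof of Theorem 4.* Take a 3-CNF formula with $k$ variables and $m$ clauses. We construct a system in which some subset has no good ordering if and only if the formula is satisfiable. By Lemma 7 this suffices.

In a tight gadget with $P=\{p_1,\dots,p_k\}$, we can replace each $p_i$ by a nonempty set $L_i$ of copies. The copies inherit the memberships and forbidden pairs of $p_i$. The set $L_i$ is added to the laminar family, and $P$ becomes $\bigcup_iL_i$. The good orderings of a set $S$ are then obtained from those of its image in the original gadget, by replacing $p_i$ with $S\cap L_i$ in any order.

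The result is again a gadget. A set $S$ is confined in it exactly when $S$ contains every uncopied element and meets every $L_i$. For such $S$, the first elements of its good orderings are exactly the elements of $S\cap P$.

Build such a gadget on a set $N_1$, with distinguished sets $P_1,Q_1$, taking $L_i$ to be the two literals of the $i$th variable. Build another on a disjoint set $N_2$, with $m$ in place of $k$, taking $L_j$ to be the literal occurrences in the $j$th clause.

In the second gadget, reverse all forbidden pairs and interchange the two distinguished sets. Call the resulting sets $P_2,Q_2$. Thus $Q_2$ is the set of literal occurrences. For a confined set $S\subseteq N_2$, the last elements of its good orderings are exactly the elements of $S\cap Q_2$.

Take the union of the two systems, and add $N_1$ and $N_2$ to the laminar family. Forbid the following further pairs $(y,x)$:

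- all pairs with $y\in Q_1$ and $x\in P_2$;
- all pairs with $y\in Q_2$ and $x\in P_1$, except those in which the literal $y$ is the negation of the literal $x$.

Since $P_1\cap Q_1=\emptyset$, no pair is forbidden in both directions.

Let $S\subseteq N_1\cup N_2$, and put $S_i=S\cap N_i$. The set $S$ has no good ordering exactly when $S_1$ and $S_2$ are nonempty and every concatenation of their good orderings, in either order, has a forbidden pair at the junction. This happens if and only if both of the following hold:

- $S_1$ and $S_2$ are confined;
- no literal in $S\cap Q_2$ is the negation of a literal in $S\cap P_1$.

Given such a set $S$, choose one literal of each variable from $S\cap P_1$ and make it true. Every clause has an occurrence in $S\cap Q_2$. Its negation was not chosen, so it is true, and the formula is satisfied.

Conversely, given a satisfying assignment, let $S$ consist of all uncopied elements, the true literal of each variable, and one true occurrence from each clause. Both conditions hold, so $S$ has no good ordering. $\square$
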